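# Convergence of the Voted RDA Method Is Undecidable with Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The voted RDA method of Xu, Gao, Xiao and Regan is a mistake-driven linear classifier whose mistake bound becomes vacuous when the regularization is too strong. We ask what the method does beyond that point, for $\ell_1$-regularization on separable data. There is a sharp threshold at the $\ell_1$ margin $\lambda_c$. Below it, the method makes at most $R^2/(\lambda_c(\lambda_c-\lambda))$ mistakes, and the order of this pole is exact. Arbitrarily close above it, the method can simulate any computation with only two features, so convergence is undecidable and no computable mistake bound exists. At the threshold itself, three features are necessary and sufficient. With more features, undecidability holds for bounded integer data, on a fixed interval of $\lambda$, and under random sampling. It also applies to the selected features and to the output of the voted predictor.

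## 1 Introduction

A mistake-driven classifier is often trained by passing over the data until it stops making errors. For the perceptron, this is guaranteed to happen on separable data, after a number of mistakes controlled by the margin [Nov62].

To obtain sparse models, one can add $\ell_1$-regularization to the online updates. Langford et al. [LLZ09] and Duchi and Singer [DS09] shrink the weights after gradient steps. The regularized dual averaging (RDA) method of Xiao [Xia10] instead thresholds the average of all past gradients, and Lee and Wright [LW12] gave conditions under which it identifies the optimal support. Xu et al. [XGXR13] combined RDA with the voted perceptron [FS99] by updating only on mistakes. Suppose that $u$ separates the data with unit margin and that the examples have norm at most $R$. For a suitable learning rate, they bound the number of mistakes by

$$
M\le \frac{2R^2\|u\|_2^2}{(1-\lambda\Delta(u))^2},
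\qquad
\Delta(u)=\|u\|_1-\frac1M\sum_{k=1}^M\|w_k\|_1, \tag{1}
$$

provided $\lambda\Delta(u)<1$. Here $\lambda$ is the regularization parameter, and $\Delta(u)$ is their *relative strength of regularization*.

In this paper, we ask what happens when this condition fails. The method may still find a separator. Can we tell when it will, and how many mistakes it will need? We show that no algorithm can answer either question. This is so even with two features and with $\lambda$ arbitrarily close to the range in which convergence is guaranteed. We also determine exactly which dimensions are decidable.

The closest earlier result that we know is due to Chatziafratis, Roughgarden and Wang [CRW19]. They showed that online gradient descent can encode polynomial-space computations, even for a soft-margin SVM. We obtain unrestricted computation, again from a linear model with a convex loss and a convex regularizer. Our data are separable, and we need either only two features or no control over the order of the examples. Andrade et al. [AFP22] proved Turing completeness in a different setting, that of continuous-time learning in games.

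Our reductions use counter machines and Minsky's encoding of registers by prime powers [Min67], in a multiplicative form related to Conway's [Con72]. Using a boundary as a zero test is familiar from Gamarnik's work on constrained random walks [Gam02]. What is specific to RDA is the location of the counters. A feature with zero weight still remembers its distance from the threshold, and this distance is unbounded.

## 2 Regularized online classification

A training set is a list $(x_1,y_1),\ldots,(x_m,y_m)$ in $\mathbb R^n\times\{\pm1\}$, with repetitions allowed. We describe each example by its label and its signed vector $z_i=y_ix_i$, and let $R=\max_i\|z_i\|_2$.

As in [XGXR13, Section 6], a predictor $w$ outputs $+1$ if $w^Tx\ge0$ and $-1$ otherwise. Thus an example is a mistake exactly when its *score* $w^Tz$ is negative, or when its score is zero and its label is $-1$.

The $\ell_1$ margin of the training set is

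$$
\lambda_c=\max_{\|u\|_1=1}\ \min_i\ u^Tz_i .
$$

The set is *separable* if $\lambda_c>0$. By Hölder's inequality,

$$
\lambda_c\le\|\bar z\|_\infty\quad\text{for every convex combination }\bar z\text{ of the }z_i. \tag{2}
$$

An order of presentation is *fair* if every example occurs infinitely often. The *cyclic* order repeats the list epoch after epoch, as in [XGXR13]. A run *converges* if it makes finitely many mistakes. Under a fair order, this means that it reaches a predictor with no training errors.

A *program* will be a finite list of instructions acting on two registers $r_1,r_2\in\mathbb N$, both initially zero. There are three kinds of instruction:

- An *increment* adds one to a register and goes to a specified instruction.
- A *test* goes to an instruction $j_0$ if its register is zero. Otherwise it subtracts one and goes to an instruction $j_1$.
- The unique *halt* instruction stops the program.

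Whether a program halts is undecidable [Min67, Chapter 14]. This is the only outside result that our proofs use. Arithmetic is exact throughout, and the inputs to decision problems are rational.

## 3 The voted RDA method

We use the hinge loss unless stated otherwise, and take $\lambda>0$. Let $\theta_k$ be the sum of the signed vectors of the first $k$ mistakes. The method starts from $w_1=0$, and after $k$ mistakes it predicts with

$$
w_{k+1}=\frac{\omega_k}{\eta\sqrt k},
\qquad
\omega_k=\operatorname{shrink}(\theta_k,\lambda k). \tag{3}
$$

Here $\operatorname{shrink}(\theta,\tau)$ has coordinates $\operatorname{sign}(\theta^{(i)})(|\theta^{(i)}|-\tau)_+$, and $\omega_0=0$. The parameter $\eta>0$ does not affect which mistakes are made. We therefore compute scores with $\omega$, and all our results hold for every $\eta$. A feature is *active* if its weight is nonzero.

For testing, each predictor, including the current one, is weighted by the number of rounds it has survived. The output is their weighted vote, or the prediction of their weighted average.

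The following lemma is the usual perceptron estimate with the effect of shrinkage retained.

**Lemma 1.** *For every $k\ge1$,*

$$
\|\omega_k\|_2^2+2\lambda\|\omega_k\|_1\le\|\omega_{k-1}\|_2^2+R^2
\qquad\text{and}\qquad
\|\omega_k\|_2\le \frac{R^2}{2\lambda}.
$$

*Proof.* Let $z$ be the $k$-th mistake, $\tau=\lambda(k-1)$, and $\tilde\omega=\operatorname{shrink}(\theta_k,\tau)$. The norm of $\tilde\omega$ is the distance from $\theta_k$ to the cube $[-\tau,\tau]^n$. This cube contains $\theta_{k-1}-\omega_{k-1}$, so

$$
\|\tilde\omega\|_2^2\le\|\omega_{k-1}+z\|_2^2\le\|\omega_{k-1}\|_2^2+R^2 .
$$

On the support of $\omega_k$ we have $|\tilde\omega^{(i)}|=|\omega_k^{(i)}|+\lambda$, which gives the first inequality. At the first $k$ violating the second inequality, the first would give $\|\omega_k\|_2<\|\omega_{k-1}\|_2$, a contradiction. ∎

On a run with infinitely many mistakes, Lemma 1 gives $w_k\to0$, and hence $\Delta(u)\to\|u\|_1$. The smallest $\ell_1$ norm of a unit-margin separator is $1/\lambda_c$. So $\lambda_c$ is the point at which the condition in (1) breaks down on long runs.

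## 4 Convergence and the number of mistakes

### 4.1 Analysis for the subcritical case

Suppose that $u^Tz_i\ge1$ for all $i$, and that $\kappa=1-\lambda\|u\|_1>0$. Then

$$
u^T\omega_k\ge u^T\theta_k-\lambda k\|u\|_1\ge\kappa k .
$$

Summing the first inequality of Lemma 1 over $M$ mistakes gives

$$
MR^2\ \ge\ \|\omega_M\|_2^2+2\lambda\sum_{k=1}^M\|\omega_k\|_1
\ \ge\ M^2\left(\frac{\kappa^2}{\|u\|_2^2}+\frac{\lambda\kappa}{\|u\|_\infty}\right).
$$

If $\lambda<\lambda_c$, we may choose $u$ with $\|u\|_1=1/\lambda_c$. The last bracket is then at least $(\lambda_c-\lambda)^2+\lambda(\lambda_c-\lambda)$. We have proved the following.

**Theorem 1.** *With $u$ and $\kappa$ as above, and in any order of presentation,*

$$
M\le R^2\left(\frac{\kappa^2}{\|u\|_2^2}+\frac{\lambda\kappa}{\|u\|_\infty}\right)^{-1}.
$$

*In particular, if $\lambda<\lambda_c$, then $M\le R^2/(\lambda_c(\lambda_c-\lambda))$.*

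Substituting $\Delta(u)\le\|u\|_1$ into (1) gives a double pole at $\lambda_c$, whereas Theorem 1 gives a simple pole. This order is exact. Take the signed vector $(1,3,1)$ with label $-1$, and the signed vectors $(1,-1,3)$ and $(1,3,-1)$ with label $+1$. Then $\lambda_c=1$. For $\lambda=1-\epsilon$, the vector $\omega_k-\epsilon k\mathbf 1$ alternates between $(0,2,0)$ and $(0,0,2)$, and the smallest score is $3\epsilon k-2$. Every fair order therefore gives $\lceil 2/(3\epsilon)\rceil$ mistakes.

### 4.2 Analysis for the supercritical case

We now use two features and the cyclic order. The first feature is a timer, which makes the method skip ahead to a chosen place in the list. The second moves in the corridor $[-\lambda k,\lambda k]$, and its distances from the two walls act as counters. Every mistake widens the corridor, so we first need a model of computation in which the sum of the counters always grows.

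**Corridor machines.** A corridor machine has states $q\in\{1,\ldots,Q\}$ and counters $A,B$. It starts in the configuration $C_0=(q,A,B)=(1,1,0)$. A configuration has type *top* if $A=0$, *bottom* if $B=0$, and *middle* otherwise.

For each state $q$ and type $\sigma$, a rule specifies a state $q'$ and a number $\beta\in\{-1,0,1,2\}$. The next configuration is

$$
(q',\ A+1-\beta,\ B+\beta).
$$

A rule of type top may instead be *halt*. The machine is *proper* if, during its run, the counters stay nonnegative and at least one of any two consecutive configurations has type middle.

**Lemma 2.** *From any program one can compute a proper corridor machine that halts if and only if the program does.*

*Proof.* Suppose that one counter, the source, holds $N\ge1$, and that the other, the target, holds zero. Whichever counter is the source, we can change the pair (source, target) by $(0,1)$ or by $(-1,2)$.

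Let $\mu/\nu\in\{7,14,21,7/2,7/3\}$ be in lowest terms, with $\nu$ dividing $N$. A *sweep* repeats the following block until the source is zero: make $\mu-2\nu\ge1$ moves $(0,1)$, and then $\nu$ moves $(-1,2)$. The target ends at $N\mu/\nu$. A sweep has at least two steps, and all its intermediate configurations have type middle.

Encode the registers by $N=2^{r_1}3^{r_2}7^j$, where $j$ is irrelevant. Since $A+B$ increases by one at every step, the finite control can store $A+B$ modulo 6. Between sweeps it therefore knows which registers are zero. Increments use the multipliers $14$ and $21$, decrements use $7/2$ and $7/3$, and a test that finds zero uses $7$. When the program halts, the machine makes one more sweep if needed to reach $A=0$, and then halts. ∎

**The training set.** Fix a proper machine. Let $L=4Q$, let $h\ge4L$ be a multiple of $L$, and set

$$
U=12h+1,\qquad H=40h^2,\qquad c(q)=4q-2 .
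$$

Define the *tick* $t=(-1,2h)$ and an auxiliary vector $t'=(1,-1)$. For a rule $(q,\sigma)\mapsto(q',\beta)$, define the *jump*

$$
z_{q,\sigma}=\bigl(2J+1,\ (2\beta-1)U-2hJ\bigr),
\qquad J=U-1+c(q')-c(q).
$$

For a halting rule, let $z_{q,\sigma}=(H,-H)$. Finally, let $J_0=9h+2$ and $z_0=(2J_0,\,-U-2hJ_0)$.

The training list consists of $z_0$, followed by $L$ groups of examples, which we call lines $1,\ldots,L$. Each state $q$ owns four lines:

| Line | Signed vectors, in order |
|---|---|
| $c(q)-1$ | $t,\ \ z_{q,\mathrm{top}}$ |
| $c(q)$ | $t,\ \ z_{q,\mathrm{middle}}$ |
| $c(q)+1$ | $t,\ \ t',\ \ z_{q,\mathrm{middle}}-t'$ |
| $c(q)+2$ | $t,\ \ z_{q,\mathrm{bottom}}$ |

Ticks have label $+1$, and all other examples have label $-1$.

We have $J,J_0\ge2U/3$ and $|2\beta-1|\le3$. Substitution shows that every signed vector other than $t$ has the form $(p,-p')$ with

$$
0<p\le p',\qquad (h+3)p-p'\ge h-3. \tag{4}
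$$

For instance, a nonhalting jump has $(h+3)p-p'\ge6J+h+3-3U\ge U+h+3$, and subtracting $t'$ lowers this by $h+2$.

Thus the vector $(h+3,1)$ has score at least $h-3$ on every example, including $t$. In the other direction, we apply (2) to $(2t+(2h+1)t')/(2h+3)$. Together these give

$$
1-\frac7h\ \le\ \frac{h-3}{h+4}\ \le\ \lambda_c\ \le\ \frac{2h-1}{2h+3}\ \le\ 1-\frac1h . \tag{5}
$$

From now on, let $\lambda=1-\epsilon$ for any real $0\le\epsilon\le1/(100h)$. In particular, $\lambda>\lambda_c$.

**The simulation.** For a configuration $C=(q,A,B)$, define

$$
T(C)=U(A+B)-3h+c(q),\qquad \Theta(C)=\bigl(T(C)-1,\ U(B-A)\bigr).
$$

Let $o\le2$ be an integer, the *offset*, and let $\rho$ be a real number, the *lag*. We say that the method is *at* $(C,o,\rho)$ if

$$
\theta=\Theta(C)+o\,t,\qquad \lambda k=T(C)+o-\rho,
$$

and the next tick to be examined is that of line $c(q)+o+1$ modulo $L$.

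The first example $z_0$ is a mistake, and it puts the method at $(C_0,-J_0,\epsilon)$. If a rule takes $C$ to $C'$, then

$$
T(C')=T(C)+J+1,\qquad
\Theta(C')=\Theta(C)+z_{q,\sigma}+Jt,\qquad
c(q')-J\equiv c(q)\pmod L .
$$

Hence mistakes act on $(C,o,\rho)$ as follows:

$$
\begin{array}{ll}
\text{a tick leads to} & (C,\ o+1,\ \rho+\epsilon),\\
\text{the jump }z_{q,\sigma}\text{ leads to} & (C',\ o-J,\ \rho+\epsilon),\\
t'\text{ followed by }z_{q,\sigma}-t'\text{ leads to} & (C',\ o-J,\ \rho+2\epsilon-1).
\end{array} \tag{6}
$$

The last transition removes accumulated lag. It is what makes the construction work on an interval of $\lambda$.

To determine which mistakes occur, assume for now that $0\le\rho<2$. Write $c=c(q)$, so that $2\le c\le h/4$. We have $\theta^{(1)}>0$ and

$$
\begin{aligned}
\theta^{(1)}-\lambda k&=\rho-1-2o,\\
\theta^{(2)}-\lambda k&=-2UA+(2h-1)o+3h-c+\rho,\\
\theta^{(2)}+\lambda k&=2UB+(2h+1)o-3h+c-\rho .
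\end{aligned} \tag{7}
$$

Call $\omega$ *idle* if $\omega\ne0$ and $\omega^{(1)}\ge0\ge\omega^{(2)}$. By (4), an idle predictor misclassifies the ticks and nothing else.

The second expression in (7) is negative if $o\le-2$ or $A\ge1$. So $\omega$ is idle when $o\le-2$, and also when $o=-1$ and $A\ge1$. Each new configuration begins at an offset of at most $-2$, and ticks then advance the offset to $-1$. There are three cases.

- *Top: $A=0$.* At $o=-1$, we have $1\le\omega^{(1)}<3$ and $3h/4\le\omega^{(2)}\le h+1$. The next example is $z_{q,\mathrm{top}}$. By (4), its score is at most $3p-3hp'/4<0$, so it is a mistake.

- *Middle: $A,B\ge1$.* At $o=0$ and $o=1$, the third expression in (7) exceeds $1$, so $\omega^{(2)}=0$. If $\rho\le1$ at $o=0$, then $\omega=0$, and $z_{q,\mathrm{middle}}$ is a mistake. Otherwise $\omega$ is idle, and one more tick leads to $o=1$. There $\theta^{(1)}-\lambda k<-1$, so $\omega=0$ and $t'$ is a mistake. This changes the three expressions in (7) by $\epsilon$, $\epsilon-2$ and $-\epsilon$. Thus $\omega$ is still zero, and $z_{q,\mathrm{middle}}-t'$ is also a mistake.

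- *Bottom: $B=0$.* At $o=0$ and $o=1$, the third expression in (7) is at most $-h+1+c<0$, so $\omega$ is idle. At $o=2$, it equals $h+2+c-\rho>0$. Then $\omega=0$, and $z_{q,\mathrm{bottom}}$ is a mistake.

In each case the method applies the correct rule.

We verify the assumption on $\rho$ by induction along the run. Simulating one step takes at most $U+L+4\le2U$ mistakes, which add at most $2U\epsilon\le1/4$ to the lag. After the first mistake, and after each middle step, (6) gives $\rho\le1+2\epsilon$. Since the machine is proper, within two further steps it halts or completes another middle step. Hence $\rho\le3/2+2\epsilon<2$ throughout. The lag is reduced only when it exceeds $1$, so it also stays nonnegative.

If the machine runs forever, the method therefore makes infinitely many mistakes.

**Halting.** Suppose that the method makes a mistake on a halting jump. Write $a=\theta^{(1)}-\lambda k$ and $b=\theta^{(2)}-\lambda k$. By the top case above, just after this mistake we have $H\le a\le H+3$ and $-H\le b\le0$.

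While $a>0$, a tick is a mistake exactly when $a>2hb$. All other examples are correct whenever $a>0$ and $a\ge\frac32hb$, because (4) gives $p'<\frac32hp$.

Each mistaken tick lowers $a$ by at most $2$ and raises $b$ by between $2h-1$ and $2h$. After $H/4$ ticks we would have $b\ge H$. So within $H/4$ ticks there is a first time at which $a\le2hb$, and $a\ge H/2$ up to that time. At that time,

$$
2hb<a+2+4h^2\le\tfrac43a .
$$

Every example is now classified correctly, and the run has converged.

Given $\delta>0$, choose $h$ large enough that $(1+\delta)(1-7/h)\ge1$. In view of (5), we have proved our main result.

**Theorem 2.** *From a program and a rational $\delta>0$, one can compute a separable training set in $\mathbb Z^2$ and an interval*

$$
I=[\lambda_0,1]\subset(\lambda_c,(1+\delta)\lambda_c],\qquad \lambda_0<1,
$$

*with the following property. For every $\lambda\in I$, the voted RDA method in cyclic order converges if and only if the program halts.*

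**Corollary 1.** *No computable function of the training set bounds the number of mistakes of all convergent runs, even for $\lambda=1$ and separable data in $\mathbb Z^2$.*

Indeed, given such a function, we could decide convergence by running the method until an epoch has no mistakes or the bound is exceeded.

### 4.3 Analysis for the critical and one-dimensional cases

Append to every signed vector of Section 4.2 a third coordinate equal to $\lambda_0=1-1/(100h)$. For $\lambda\ge\lambda_0$ this feature is never active, so the run is unchanged. The new margin is at least $\lambda_0$, and the convex combination used for (5) shows that it is exactly $\lambda_0$. Thus convergence is undecidable at $\lambda=\lambda_c$ with three features.

For the remaining cases, we show that the sets of mistakes made in successive epochs form an eventually periodic sequence. This suffices, because a proposed prefix and period can be checked. At a fixed place in the $j$-th repetition of the period, $(\theta,k)$ is an affine function of $j$. The score there is piecewise affine in $j$, with finitely many computable pieces. We can therefore enumerate proposals until one is correct, and see whether its period contains a mistake.

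Convergent runs are eventually periodic, so assume that $k\to\infty$.

- *One varying weight.* Suppose that $n=1$, or more generally that all weights except $\omega^{(i)}$ are eventually constant. Consider only later times, and observe $A=\lambda k-\theta^{(i)}$ and $B=\lambda k+\theta^{(i)}$ at the start of each epoch. They lie in a fixed lattice, they are bounded below by Lemma 1, and $A+B\to\infty$.

  Let $K$ bound the change of either quantity within an epoch. If one exceeds $K$, then the mistakes of the epoch are determined by the other. If both exceed $K$, the mistakes form a fixed set, whose net effect on at least one of them is nonnegative. By symmetry, let this one be $B$.

  Once $A+B>3K$, the condition $B>K$ persists from one epoch to the next: either $A>K$ and $B$ does not decrease, or $B>2K$. If this condition never holds at these times, then $A>K$ at all of them. So eventually one quantity stays above $K$, and the other evolves autonomously. The latter either also stays above $K$ eventually, or returns infinitely often to a finite set and repeats a value. Both alternatives give eventual periodicity.

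- *Two features with $\lambda=\lambda_c$.* After changing signs of features, there is a $u\ge0$ with $\|u\|_1=1$ and $u^Tz_i\ge\lambda$ for all $i$. Let $v=\theta-\lambda k\mathbf 1$, which lies in a fixed lattice. Then $u^Tv$ is nonnegative and nondecreasing, and both coordinates of $v$ are bounded above by Lemma 1.

  If both coordinates of $u$ are positive, then $v$ is bounded. For large $k$ we have $\omega=v_+$, so the dynamics has finitely many states. Otherwise, say $u=(1,0)$. Then $\omega^{(1)}=v^{(1)}$ is eventually constant, and the previous case applies.

Adding zero features changes nothing, so we obtain a complete classification.

**Theorem 3.** *For separable training sets in $\mathbb Q^n$, rational $\lambda>0$ and the cyclic order, the convergence problem has the following status.*

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $\lambda<\lambda_c$ | always converges | always converges | always converges |
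| $\lambda=\lambda_c$ | decidable | decidable | undecidable |
| $\lambda>\lambda_c$ | decidable | undecidable | undecidable |

## 5 Random orders and online-to-batch conversion

The construction in Section 4.2 relies on the order of the list, and its interval of $\lambda$ shrinks as the program grows. We now remove both restrictions by using more features.

### 5.1 Analysis for the hinge loss

Before each instruction of the program, insert a *calibration* instruction, and redirect incoming jumps to it. A calibration leaves the registers unchanged, and its two successors $j_0=j_1$ are the original instruction. We call tests and calibrations *branches*.

We name features by their unit vectors. There is one dummy feature, and one feature $e_j$ for each instruction $j$. Each branch has four more features: $e_j^?$, $e_j^0$, $e_j^1$ and a *gauge* $g_j$. Let $E_i$ be the sum of the gauges of all tests of register $r_i$.

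Every signed vector has the form $\lambda_0\mathbf 1+d$, where now $\lambda_0=3/2$. We name the examples by their displacements $d$.

- The *start* example has $d=2e_j$, where $j$ is the initial calibration. The *null* example has $d=0$.
- An increment $j$ of register $r_i$, with successor $j'$, has $d=-2e_j+2e_{j'}-E_i$.
- A branch $j$ has five examples:

$$
\begin{aligned}
d_1&=-2e_j+e_j^?+s\,g_j,\\
d_2&=-e_j^?+2e_j^0-G\,g_j, &\qquad d_4&=-2e_j^0+2e_{j_0}+(G-s)g_j,\\
d_3&=-2e_j^?+2e_j^1, &\qquad d_5&=-2e_j^1+2e_{j_1}+e_j^?-s\,g_j+D .
\end{aligned}
$$

Here $(s,G,D)=(1,3,E_i)$ for a test of $r_i$, and $(s,G,D)=(\frac12,4,\frac14\mathbf 1)$ for a calibration. The start example has label $-1$, and all others have label $+1$. The dummy feature gives $\lambda_c\ge3/2$, and the null example gives equality by (2).

The start and null vectors are positive in every coordinate. Every other signed vector has one negative entry, and its remaining entries are positive. For an increment, the negative entry is at $e_j$. For $d_1,\ldots,d_5$, it is at $e_j$, $g_j$, $e_j^?$, $e_j^0$, $e_j^1$ respectively. No two examples have their negative entry at the same feature. If $\omega\ge0$ is nonzero, an example can be a mistake only when that feature is active.

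Let $\lambda=\lambda_0+\epsilon$ with $0\le\epsilon\le1/24$, and let $v=\theta-\lambda k\mathbf 1$. A mistake adds $d-\epsilon\mathbf 1$ to $v$. We represent the program configuration $(j,r_1,r_2)$ by

$$
v=2e_j-r_1E_1-r_2E_2-\rho\mathbf 1 . \tag{8}
$$

Each mistake adds $\epsilon$ to the lag $\rho$, and the example $d_5$ of a calibration also subtracts $1/4$. We assume that $0\le\rho<1$ and $\omega=v_+$, and verify both below.

Initially only the start example is a mistake, and it establishes (8). In a state of the form (8), only $e_j$ is active. If $j$ is the halt instruction, there are no more mistakes. If $j$ is an increment, the unique mistake performs it.

If $j$ is a branch, the unique mistake is $d_1$. After it, the active features are $e_j^?$ and possibly $g_j$. Let $\xi$ be the weight of $g_j$ divided by that of $e_j^?$. Only $d_2$ and $d_3$ can now be mistakes, and their scores, divided by $1-\rho$, are

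$$
(\lambda_0-1)-(G-\lambda_0)\xi
\qquad\text{and}\qquad
(\lambda_0-2)+\lambda_0\xi . \tag{9}
$$

- *A test with $r_i=0$.* Here $\xi=1$, and the values in (9) are $-1$ and $1$. The mistake is $d_2$.
- *A test with $r_i>0$.* Here $\xi=0$, and the values are $\frac12$ and $-\frac12$. The mistake is $d_3$.
- *A calibration.* Here $\xi=(\frac12-\rho)_+/(1-\rho)$. So $d_2$ is a mistake exactly when $\rho<3/8$, and $d_3$ exactly when $\rho>1/4$. At least one is available, and either may come first.

After $d_2$, only $e_j^0$ is active, so the next mistake is $d_4$.

After $d_3$, the feature $e_j^1$ is active. If it is the only active feature, the next mistake is $d_5$. The one other possibility is a calibration with $1/4<\rho<1/2$, where $g_j$ has weight $\frac12-\rho$. In that case $d_2$ has score $\frac74+\rho>0$ and $d_5$ has score $\frac18-\rho<0$, so the next mistake is again $d_5$.

Since

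$$
d_1+d_2+d_4=2e_{j_0}-2e_j,\qquad d_1+d_3+d_5=2e_{j_1}-2e_j+D,
$$

both paths restore (8) with the correct next configuration.

It remains to check the two assumptions, by induction along the run. Consecutive calibration decisions are at most six mistakes apart, and these add at most $1/4$ to $\rho$. At each decision, either $\rho<3/8$ or the chosen path subtracts $1/4$. Hence $\rho\le5/8$ at every such decision, and $\rho\le7/8$ always. A subtraction occurs only when $\rho>1/4$, so $\rho\ge0$.

The identity $\omega=v_+$ holds as long as every coordinate of $v$ is at least $-2\lambda k$. The coordinates are at least $-1$ for $k\le2$. For $k\ge3$ they are at least $-\max(k,4)-1\ge-3k$, because the registers never exceed $k$. Since $2\lambda\ge3$, this is enough.

Under a fair order, a mistake eventually occurs whenever one is available. Multiplying the data and $\lambda$ by four, we obtain the following.

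**Theorem 4.** *From any program one can compute a training set with $\lambda_c=6$, whose entries are integers of absolute value at most $20$, with the following property. For every $\lambda\in[6,\,6+\frac16]$ and every fair order, the voted RDA method converges if and only if the program halts.*

By Theorem 1, the method converges on the same training sets for every $\lambda<6$.

Theorem 4 covers random reshuffling. It also covers i.i.d. sampling with full support on the training set, since such an order is fair almost surely.

Now consider the test instance $x^*=\mathbf 1-2e_{\mathrm{halt}}$. Until the program halts, the feature $e_{\mathrm{halt}}$ is inactive and $\omega^Tx^*\ge0$. If the program halts, the last predictor is a positive multiple of $e_{\mathrm{halt}}$. Its survival count then grows without bound, while the other counts stay fixed.

**Corollary 2.** *Consider the training sets and values of $\lambda$ in Theorem 4, under any fair order. If the program runs forever, the voted and averaged predictors always label $x^*$ as $+1$, and $e_{\mathrm{halt}}$ is never selected. If it halts, both eventually label $x^*$ as $-1$, and $e_{\mathrm{halt}}$ stays selected. Hence it is undecidable which label a given instance receives in the limit, and whether a given feature is ever selected.*

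### 5.2 Analysis for other losses

Let the loss be $\phi(yw^Tx)$, where $\phi$ is convex and differentiable at zero, with $\phi'(0)=-\alpha<0$. This includes the logistic and exponential losses. In (3), each mistaken signed vector is now multiplied by the absolute slope of $\phi$ at its score.

Use the displacements of Section 5.1 with $\lambda_0=2$, so that $\lambda_c=2$. Give every example the label $-1$, set $\lambda=2\alpha$, and present the start example first. As long as every mistake has score zero, the predictor is a positive multiple of the hinge-loss predictor with parameter $2$, and the lag is zero.

All previously positive entries remain positive. The previously negative entries become zero, with two exceptions: that of $d_2$ stays negative, and that of a calibration's $d_5$ becomes positive. The values in (9) become

- $(0,2)$ for a test with $r_i=0$,
- $(1,0)$ for a test with $r_i>0$,
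- $(0,1)$ for a calibration.

Thus calibrations always follow $d_1,d_2,d_4$, and the other instructions run as before. After the start and until the program halts, exactly one example has score zero at each step, and all others have positive score. This proves the last result.

**Corollary 3.** *For every such loss, convergence at $\lambda=\alpha\lambda_c$ is undecidable. The same reduction works for every fair order that begins with the start example.*

For a Lipschitz loss such as the logistic loss, this is again the exact threshold. On a mistake, the multiplier lies between $\alpha$ and the Lipschitz constant. The proof of Theorem 1, applied to the rescaled vectors, then gives convergence for all $\lambda<\alpha\lambda_c$.

## 6 Conclusion and Discussions

The mistake bound of [XGXR13] stops at a real change in the behavior of the voted RDA method. Below the $\ell_1$ margin, the method converges with an explicit bound. From the margin on, it can run arbitrary programs on separable data, and no computable bound covers its convergent runs.

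Xu et al. note that their analysis also applies to the voted version of forward-backward splitting [DS09]. Past the threshold, the two methods differ. With a constant step size, the splitting update is $\omega_k=\operatorname{shrink}(\omega_{k-1}+z,\lambda)$, up to scaling. Lemma 1 still holds, with $\tilde\omega=\omega_{k-1}+z$. But now $\omega$ is the entire memory of the method, and it stays in a bounded part of a lattice. Convergence in cyclic order is therefore decidable in polynomial space. The additional power of dual averaging comes from what it remembers about inactive features.

Our constructions use specially designed data and exact, unbounded accumulators. For the hinge loss they tolerate changes in $\lambda$, but we make no claim about perturbed data. For other losses, Corollary 3 covers a single value of $\lambda$ and relies on exact ties. We do not know whether the logistic loss gives undecidability on an interval of $\lambda$, or with only two features.
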